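# A square-root lower bound for randomized affine-scaling methods for least-squares equations with matrix bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Affine-scaling methods differ mainly in the matrix that they add to the Gauss–Newton matrix. We ask how much the best choice can gain. We consider linear equations in a symmetric $n\times n$ matrix $X$, solved in the least-squares sense subject to $0\preceq X\preceq I$. The Jacobian has condition number at most $\kappa$, where $\log^9 n\le\kappa\le n^{10}$. A method sees the Jacobian only through products with the Gauss–Newton matrix and exact solutions of scaled systems. It may be randomized and may use arbitrary positive semidefinite scalings. For large $n$, every such method needs more than $\min\{\kappa,\sqrt n\}/\log^9 n$ products and solves in the worst case. This matches the classical upper bounds up to logarithmic factors. The lower bound extends to square cubic systems with $n$ simple bounds and $n(n-1)/2$ free variables. Linear equations on an ordinary box are not covered.

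**Key words:** bound constraint; affine scaling; interior-point method; semidefinite least squares; oracle complexity

## 1 Introduction

We study how many linear systems are needed to solve

$$\min\ f(X)=\tfrac12\|F(X)\|^2,\qquad X\in\Omega=\{X\in\mathbf S\mid 0\preceq X\preceq I\}. \tag{1.1}$$

Here $\mathbf S$ is the space of real symmetric $n\times n$ matrices and $F:\mathbf S\to\mathbf S$ is affine. Thus the bounds apply to the $n$ eigenvalues of $X$.

Bellavia et al. [2] applied the scaling of Coleman and Li [3] to bound-constrained equations. Sun and Zhu [1] combined the minimum-scaling of Kanzow and Klug [4] with nonmonotone interior backtracking, and argued that this scaling gives stronger convergence results. Their step solves

$$(F'^TF'+\lambda D^{-1})p=-\nabla f. \tag{1.2}$$

Their comparison raises the question of how good a scaling can be.

For (1.1), the barrier scaling reaches accuracy $\varepsilon$ with $O(\sqrt n\log(n\kappa/\varepsilon))$ systems [5], where $\kappa$ is the condition number of $F'$. The closest lower bounds known to us leave open whether another scaling does better. Those in [6, 7] concern particular families of interior-point methods. Those in [8, 9] allow randomization but only matrix–vector products, and a single linear solve defeats their examples. The ball-oracle bound in [10] uses nonquadratic objectives. On the other hand, Lee and Sidford [11] showed that a well-chosen randomized scaling does reduce the count for linear programs of low rank. Adil et al. [12] ask whether acceleration for linear programming can be achieved or ruled out in suitable computational models.

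We answer the corresponding question for (1.1). For $\log^9n\le\kappa\le n^{10}$, the number of products and scaled solves needed is $\min\{\kappa,\sqrt n\}$ up to logarithmic factors. The lower bound allows randomization, exact arithmetic, unlimited side computation, and any positive semidefinite operator in place of $\lambda D^{-1}$. In this model, the exponent $1/2$ of interior-point theory cannot be improved.

The result has three restrictions.

- It counts black-box operations, so it does not cover methods that read the entries of the Jacobian.
- The hard problems have nonzero optimal residual.
- The proof needs matrix bounds. It transfers to simple bounds only through a nonlinear change of variables (Corollary 3.1).

The hard problem contains a chain of random rank-one matrices. Chains of hidden random directions are a standard device [13, 14]. We control their overlap with the queries in the spirit of [8], keeping it below the detection threshold for spiked matrices [15]. To pass from products to solves, we spread the other eigenvalues of the Gauss–Newton matrix geometrically. The Peaceman–Rachford form [16] of each system requested by the method is then well conditioned, apart from two singular values.

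Section 2 describes the methods and the hard problems. Section 3 proves the lower and upper bounds.

## 2 Algorithms

The space $\mathbf S$ has dimension $N=n(n+1)/2$ and carries the trace inner product. Its traceless subspace $\mathbf S_0$ has dimension $d=N-1$. For matrices in $\mathbf S$, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. For operators on $\mathbf S$, $\|\cdot\|$ is the operator norm. The orthogonal projector onto $E$ is $P_E$. We write $L=\log n$, take $n$ sufficiently large, and use $c,C$ for positive absolute constants.

**Assumption 1** $F(X)=\mathcal A(X-\bar X)$ with $\|\bar X\|\le1$, and $\mathcal B=\mathcal A^*\mathcal A$ satisfies $\mathcal I\preceq\mathcal B\preceq\kappa^2\mathcal I$, where $L^9\le\kappa\le n^{10}$.

**Algorithm 2.1** (general affine-scaling method)

**Initialization step** The method receives $n,\kappa,\bar X$ and independent random bits.

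**Main step**

(1) Choose $V\in\mathbf S$ and a self-adjoint operator $\mathcal W\succeq0$.

(2) Make one *call*: request either $\mathcal BV$ or $(\mathcal B+\mathcal W)^{-1}V$, and receive it exactly.

(3) Go to step 1, or stop with an output $X\succeq0$.

All choices are arbitrary measurable functions of the information received. A value of $f$ together with its gradient costs one call. Hence line searches and radius updates of any kind are included. Each linear system formed while solving a trust-region subproblem counts as one call.

We now construct a random problem. Let $K$ be the integer with $\kappa^2/4<2^K\le\kappa^2/2$, and put

$$M=\Big\lfloor\frac{\min\{\kappa,\sqrt n\}}{L^4}\Big\rfloor,\qquad \sigma=\frac1{L\sqrt n},\qquad \delta=\frac1{2(K+1)},\qquad \eta=n^{-10}. \tag{2.1}$$

Note that $K+1\le30L$.

For a unit vector $a\in\mathbf R^n$, let

$$A(a)=(1-1/n)^{-1/2}(aa^T-I/n),$$

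a unit vector of $\mathbf S_0$. Draw $a$ uniformly. Then draw $z$ on the unit sphere of $\mathbf S_0$ with density proportional to $\exp(n^{20}\langle z,A(a)\rangle)$. Let $\pi$ be the resulting density of $z$ with respect to the uniform law. Then $\log\pi$ is $n^{20}$-Lipschitz, and for every $a$,

$$\Pr\big(\|z-A(a)\|>n^{-8}\mid a\big)\le e^{-n^3}. \tag{2.2}$$

Take independent copies $(a_i,Z_i)$ of $(a,z)$ for $1\le i\le2M$, and set $Z_0=I/\sqrt n$. Let $\hat Z_0,\dots,\hat Z_{2M}$ be the Gram–Schmidt orthonormalization of $Z_0,\dots,Z_{2M}$, and let $\mathcal Z$ be their span. Put

$$\alpha_0=Z_0,\qquad \alpha_j=\frac{\hat Z_{2j-1}+\hat Z_{2j}}{\sqrt2},\qquad \beta_j=\frac{\hat Z_{2j-1}-\hat Z_{2j}}{\sqrt2}\qquad(1\le j\le M).$$

Define $\mathcal H=\sum_{\ell=0}^K2^\ell\Pi_\ell$ through its spectral projectors $\Pi_\ell$ as follows.

- The vectors $\alpha_{j-1}+\beta_j$ and $\alpha_M$ have eigenvalue $1$.
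- The vectors $\alpha_{j-1}-\beta_j$ have eigenvalue $2^K$.
- The space $\mathcal Z^\perp$ is split uniformly at random into $K+1$ orthogonal eigenspaces whose dimensions differ by at most one.

Let $\mathcal G$ be an independent Gaussian orthogonal ensemble (GOE) operator on $\mathbf S$, with off-diagonal variance one. The problem is given by

$$\mathcal B=\mathcal H+\mathcal I+\eta\mathcal G,\qquad \mathcal A=\mathcal B^{1/2},\qquad \bar X=-Z_0/4. \tag{2.3}$$

We have $\|\mathcal G\|\le N$ with probability at least $1-e^{-N}$. In that case Assumption 1 holds and $\mathcal H\preceq\mathcal B\preceq\mathcal H+2\mathcal I$.

The analysis compares Algorithm 2.1 with an auxiliary scheme that has no access to solves.

**Algorithm 2.2** (probing scheme)

**Initialization step** Set $\mathcal U_0=\operatorname{span}\{Z_0\}$.

**Main step** In round $t=1,2,\dots,M$:

(1) Choose, possibly at random, a unit vector $v_t\perp\mathcal U_{t-1}$.

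(2) Receive $\Pi_0v_t,\dots,\Pi_Kv_t$ and $Z_{2t-1},Z_{2t}$. Adjoin them to $\mathcal U_{t-1}$ to form $\mathcal U_t$.

After round $t$ the scheme knows $\mathcal H$ on the invariant subspace

$$\mathcal V_t=\operatorname{span}\{\alpha_{s-1},\ \beta_s,\ \Pi_\ell v_s\mid s\le t,\ 0\le\ell\le K\}.$$

We have $\mathcal U_{t-1}+\mathbf Rv_t\subset\mathcal V_t$ and $\mathcal U_t=\mathcal V_t+\mathbf R\alpha_t$. So one round suffices to place any chosen vector in $\mathcal V_t$ and to apply any function of $\mathcal H$ to it.

Condition on all the $Z_i$ and on the first $t$ rounds. The eigenspaces of $\mathcal H$ in $(\mathcal Z+\mathcal U_t)^\perp$ are then still uniformly random, because a rotation of this space changes no earlier answer. Each has dimension $2\delta N+O(M)$.

## 3 Complexity analysis

An event is *negligible* if its probability is $O(n^{-10})$. Fewer than $n^3$ such events are discarded in all. We use the following standard facts.

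**(F1)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ [17].

**(F2)** A uniform unit vector $e\in\mathbf R^p$ satisfies $\mathbf E\exp\langle y,e\rangle\le\exp(\|y\|^2/2p)$. A 1-Lipschitz function of $e$ deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2}$ [18].

**(F3)** Suppose a law on the unit sphere of $\mathbf R^n$ has density proportional to $e^\psi$, and the spherical Hessian of $\psi$ is at most $n-2-\rho$ with $\rho>0$. Then $\operatorname{Var}g\le\rho^{-1}\mathbf E\|\nabla g\|^2$ for smooth $g$. This is the Bakry–Émery criterion [18].

The first lemma shows that a good point must be correlated with the end of the chain.

**Lemma 3.1** Outside a negligible event, the following hold.

(i) The Gram matrix of the $Z_i$, its inverse, and both transition matrices between $(Z_i)$ and $(\hat Z_i)$ differ from the identity by at most $CL/n$ in each entry.

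(ii) $\min_\Omega\|F\|^2\le3M$.

(iii) If $X\succeq0$ and $|\langle X,\beta_M\rangle|\le3\sigma\|X\|$, then $\|F(X)\|^2\ge\kappa^2/(128M)$.

**Proof** By (F2), $\langle a_i,a_j\rangle^2\le CL/n$ for all $i\ne j$. With (2.2), this gives (i) for the Gram matrix. Since $ML/n=o(1)$, the Cholesky recursion and the Neumann series give the rest of (i).

By (F1), $\|\sum_ia_ia_i^T\|_2\le1.1$. For $J\subset\{1,\dots,2M\}$, the coefficients of $\sum_{i\in J}\hat Z_i$ in the basis $(Z_i)$ differ from the indicator of $J$ by $O(ML/n)$. Hence

$$\Big\|\sum_{i\in J}\hat Z_i-\sum_{i\in J}a_ia_i^T\Big\|_2\le CML/n=o(n^{-1/2}). \tag{3.1}$$

The vector

$$U=\sum_{j=1}^M(\alpha_{j-1}+\beta_j)+\alpha_M=Z_0+\sqrt2\sum_{j\le M}\hat Z_{2j-1}$$

satisfies $\mathcal HU=U$ and $\|U\|^2=2M+1$. By (3.1), $\bar X+U/2\in\Omega$. Its squared residual is at most $3(2M+1)/4$, which proves (ii).

The vector

$$Y=\sum_{j=1}^M(\alpha_{j-1}-\beta_j)=Z_0+\sqrt2\sum_{j<M}\hat Z_{2j}-\beta_M$$

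satisfies $\mathcal HY=2^KY$ and $\|Y\|^2=2M$. By (3.1), $Y+\beta_M\succeq Z_0/2$. For $X$ as in (iii) we have $\|X\|\le\operatorname{tr}X$, so

$$\langle X-\bar X,Y\rangle\ge\frac14+\Big(\frac1{2\sqrt n}-3\sigma\Big)\operatorname{tr}X\ge\frac14.$$

Thus $\|F(X)\|^2\ge2^K/(32M)\ge\kappa^2/(128M)$. □

**Lemma 3.2** Let $\Lambda\in\mathbf S$ with $\|\Lambda\|_2\le n/20$. Let $a$ have density proportional to $\exp(a^T\Lambda a)$ on the unit sphere. For every unit $V\in\mathbf S_0$,

$$|\mathbf E\,a^TVa|\le C\big(n^{-1}+n^{-2}|\langle\Lambda,V\rangle|+n^{-3}\|\Lambda^2\|\big).$$

**Proof** Put $Q=\mathbf E\,aa^T$. The divergence theorem on the sphere, applied to the tangential parts of linear vector fields, gives

$$I-nQ+2Q\Lambda-2\,\mathbf E[(a^T\Lambda a)aa^T]=0. \tag{3.2}$$

In an eigenbasis of $\Lambda$, the matrix $Q$ is diagonal by symmetry. The diagonal of (3.2) then gives $Q\preceq2I/n$.

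The spherical Hessian of $a^T\Lambda a$ is at most $n/5$. So (F3) with $\rho=n/2$ gives $\operatorname{Var}(a^TBa)\le16\|B\|^2/n^2$ for every $B\in\mathbf S$. Therefore $\Gamma=\operatorname{Cov}(aa^T,a^T\Lambda a)$ satisfies $\|\Gamma\|\le16\|\Lambda\|/n^2\le1$.

Let $n'=n+2\mathbf E\,a^T\Lambda a\ge0.9n$. By (3.2),

$$Q=(I-2\Gamma)(n'I-2\Lambda)^{-1}=\frac I{n'}+\frac{2\Lambda}{n'^2}+\Delta,\qquad\|\Delta\|\le C\big(n^{-1}+n^{-3}\|\Lambda^2\|\big).$$

Take the inner product with the traceless matrix $V$. □

We next isolate one $Z_i$ in a game. A vector $z$ with density $\pi$ is hidden from a player. The player adaptively builds orthonormal vectors $e_1,e_2,\ldots\in\mathbf S_0$ in at most $m=40\sqrt n/L^3$ steps of two kinds.

- In a *measurement*, the player chooses $e_l$ and learns $\xi_l=\langle z,e_l\rangle$.
- In a *hint*, the player chooses a feasible value $\xi_l$. The player receives $e_l$, uniform among the unit vectors orthogonal to $e_1,\dots,e_{l-1}$ with $\langle z,e_l\rangle=\xi_l$.

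Let $\zeta$ and $h$ be the sums of $\xi_le_l$ over the measurements and the hints, respectively. The player must keep $\|h\|\le\sigma$.

**Lemma 3.3** There is a constant $C_0$ such that, for every player, the following hold with probability at least $1-\exp(-n^{1/3})$.

(i) $\|\zeta\|\le\mu:=C_0\sigma/L$.

(ii) If the player finally names a subspace $E\subset\mathbf S_0$ with $\dim E\ge\delta N$, then $\|P_Ez\|^2\ge\delta/4$.

**Proof** Fix the player's random bits, and stop the game as soon as $\|\zeta\|>\mu$. By a union bound, it suffices to treat the histories that end at a fixed step $k\le m$. The *slice* of a history is the set of unit vectors whose inner products with $e_1,\dots,e_k$ are $\xi=(\xi_1,\dots,\xi_k)$.

Let $\mathbf E^*$ refer to an artificial game. In it, each hint is a uniform unit vector orthogonal to the earlier $e_l$, and measured values are independent and uniform on $[-1,1]$. We claim that for any history-dependent subset $\mathcal E$ of the slice,

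$$\Pr(z\in\mathcal E)\le n^{Cm}\,\mathbf E^*\Big[e^{d\|h\|^2/2}\,\pi(\mathcal E^+)\Big]. \tag{3.3}$$

Here $\pi(\mathcal E^+)$ is the $\pi$-probability of the $n^{-20}$-neighborhood of $\mathcal E$.

To prove (3.3), first let $z$ be uniform. By symmetry, $z$ remains uniform on the current slice, and hints have the law used in $\mathbf E^*$. A measured value has density $\varphi_l(\xi_l)$, the density of the $l$th coordinate of a uniform unit vector given the earlier coordinates. Moreover,

$$\varphi(\xi):=\prod_{l\le k}\varphi_l(\xi_l)=c_{d,k}(1-\|\xi\|^2)^{(d-k-2)/2}.$$

Reweighting by $\pi$ gives

$$\Pr(z\in\mathcal E)\le2^k\,\mathbf E^*\Big[\frac{\varphi(\xi)\operatorname{avg}_{\rm slice}(\pi1_{\mathcal E})}{\prod_{\rm hints}\varphi_l(\xi_l)}\Big].$$

Up to each hint, the squares of the $\xi_l$ sum to at most $2\sigma^2$. The explicit form of $\varphi_l$ shows that the denominator is at least $\exp(-d\|h\|^2/(2-4\sigma^2))$. This is at least $c\,e^{-d\|h\|^2/2}$, because $d\sigma^4\le1$.

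For the numerator, take the ball of radius $n^{-50}$ centered at distance $n^{-50}$ from $\xi$ in the direction of the origin. For $\xi'$ in this ball, $\varphi(\xi')\ge\varphi(\xi)/2$. The radial map between the slices at $\xi$ and $\xi'$ moves points by at most $n^{-20}$, so it changes $\pi$ by at most a factor $e$. Integrating over $\xi'$ bounds the numerator by $n^{Cm}\pi(\mathcal E^+)$. This proves (3.3).

For (i), let $\mathcal E$ be the whole slice when $\|\zeta\|>\mu$, and empty otherwise. Under $\mathbf E^*$, successive use of (F2) shows that $y^Thy$ is sub-Gaussian with variance proxy $\sigma^2/(d-m)$, for each unit $y\in\mathbf R^n$. A net of $9^n$ points gives

$$\|h\|_2\le C\sigma/\sqrt n \tag{3.4}$$

except with probability $e^{-n}$. Since $d\sigma^2+mL=o(n)$, the exceptional histories contribute at most $e^{-n/2}$ to (3.3).

For the other histories, put $V=\zeta/\|\zeta\|$, $\tau=n/100$ and $\Phi(\Lambda)=\mathbf E_a\exp\langle A(a),\Lambda\rangle$. Markov's inequality and (2.2) give

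$$\pi(\mathcal E^+)\le C\exp(-d\|h\|^2-\tau\mu)\,\Phi(dh+\tau V).$$

The matrices $h$ and $V$ are traceless and orthogonal. By (3.4), Lemma 3.2 applies along the segment $dh+sV$, $0\le s\le\tau$. On this segment $\|(dh+sV)^2\|\le C(n^{7/2}\sigma^2+n^2)$. Thus

$$\frac{\partial}{\partial s}\log\Phi(dh+sV)\le C(n^{-1}+\sqrt n\,\sigma^2)\le C\sigma/L.$$

Successive use of (F2), for each fixed $a$, also gives

$$\mathbf E^*\big[e^{-d\|h\|^2/2}\Phi(dh)\big]\le e^{m\sigma^2}\le2.$$

So these histories contribute at most $n^{Cm}\exp(-\tau(C_0-C)\sigma/L)$. Both $mL$ and $\tau\sigma/L$ are constant multiples of $\sqrt n/L^2$. A large $C_0$ proves (i).

For (ii), $A(a)$ has covariance $\mathcal I/d$ on $\mathbf S_0$. So the 3-Lipschitz function $a\mapsto\|P_EA(a)\|$ has mean square at least $\delta$. Let $\mathcal E$ be the part of the slice where $\|P_Ez\|^2<\delta/4$. By (F2) and (2.2), $\pi(\mathcal E^+)\le e^{-cn/L}$. Since $d\sigma^2+mL=O(n/L^2)$, (3.3) proves (ii). □

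**Lemma 3.4** For every probing scheme and every $t\le M$, the following hold outside a negligible event.

(i) $\|P_{\mathcal U_t}Z_i\|\le\sigma$ for all $i>2t$.

(ii) If the scheme chooses $E\subset\mathbf S_0$ with $\dim E\ge\delta N$ after round $t$, then for all coefficients $b_i$,

$$\Big\|P_E\sum_{i>2t}b_iZ_i\Big\|^2\ge\frac\delta8\sum_{i>2t} b_i^2.$$

**Proof** For $i\ge1$, let

$$S_t^i=\operatorname{span}\{Z_j\mid j\ne i\}+\operatorname{span}\{\Pi_\ell v_s\mid s\le t,\ 0\le\ell\le K\}.$$

We first show that a player who knows all $Z_j$ with $j\ne i$ can run the scheme, with hidden vector $z=Z_i$, until $Z_i$ is due to be revealed.

The player begins by measuring $z$ along an orthonormal basis of the span of the other $Z_j$, $j\ge1$. In round $s$, the player measures along the component of $v_s$ orthogonal to $S_{s-1}^i$, if it is nonzero. The player then knows the Gram matrix of the $Z_j$, the earlier answers and $v_s$. This matrix determines the joint law of all inner products involving the new answers $\Pi_\ell v_s$, so the player can sample them.

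Given these inner products, the law of the answers is invariant under rotations fixing $S_{s-1}^i$, $v_s$ and $z$. Their Gram–Schmidt vectors are therefore a sequence of hints. The game has at most $M(K+4)\le m$ steps, including one spare measurement. The player stops if a hint would make $\|h\|>\sigma$. This does not occur by round $t$ if $\|P_{S_t^i}Z_i\|\le\sigma$.

Discard the exceptional events of Lemmas 3.1 and 3.3. Let $\check v_s$ be the component of $v_s$ orthogonal to $\mathcal Z+\mathcal U_{s-1}$. By (F1), we may also assume $\|\Pi_\ell\check v_s\|^2\ge\delta\|\check v_s\|^2$ for all $s,\ell$. Define

$$\omega_t=\max_j\Big(\sum_{s\le t}\langle Z_j,v_s\rangle^2\Big)^{1/2}.$$

We prove by induction on $t$ that

$$\omega_t\le2\mu,\qquad \|P_{S_t^i}Z_i\|\le\sigma\quad(1\le i\le2M). \tag{3.17a}$$

Let $Z_i^*\in\mathcal Z$ be the dual basis. By Lemma 3.1(i), $\|Z_i-Z_i^*\|\le CML/n\le\sigma/2$. This settles $t=0$.

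Assume the claim before round $t$, and let $s\le t$. The components orthogonal to $\mathcal U_{s-1}$ of the $Z_j$ with $j>2s-2$ have Gram matrix at least $I/2$, because $M\sigma^2=o(1)$. Since $v_s\perp\mathcal U_{s-1}$,

$$\sum_{s\le t}\|v_s-\check v_s\|^2\le2\sum_{s\le t}\sum_j\langle Z_j,v_s\rangle^2\le4M\omega_t^2. \tag{3.5}$$

Now fix $i$. If $Z_i$ was revealed before round $s$, then $\langle Z_i,v_s\rangle=0$. Otherwise split $v_s$ into its projection on $S_{s-1}^i$ and a multiple of the measurement direction. The projection has norm at most $\|v_s-\check v_s\|$. Lemma 3.3(i) and (3.5) give

$$\omega_t\le\mu+2\sigma\sqrt M\,\omega_t,$$

and hence $\omega_t\le2\mu$.

The left side of (3.5) is therefore $o(\delta)$. The vectors $\Pi_\ell v_s$ are mutually orthogonal, and their squared norms are at least $\delta/2$. Consider

$$y=\sum_{s,\ell}b_{s\ell}\Pi_\ell v_s+y',\qquad y'\in\operatorname{span}\{Z_j\mid j\ne i\}.$$

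By (3.5), the first sum has a component of squared norm $o(\delta)\|b\|^2$ in $\mathcal Z$. So $\|y\|^2\ge\delta\|b\|^2/4$.

On the other hand, $\Pi_\ell Z_i^*=0$ unless $\ell\in\{0,K\}$. In these two cases, Lemma 3.1(i) and the definition of $\mathcal H$ show that its coefficients in the basis $(Z_j)$ have absolute sum at most $C$. Thus

$$|\langle y,Z_i^*\rangle|=\Big|\sum_{s,\ell}b_{s\ell}\langle v_s,\Pi_\ell Z_i^*\rangle\Big|\le C\omega_t\|b\|.$$

It follows that $\|P_{S_t^i}Z_i\|\le C\mu\delta^{-1/2}+\sigma/2\le\sigma$. The induction is complete. Part (i) follows because $\mathcal U_t\subset S_t^i$ for $i>2t$.

For (ii), Lemma 3.3(ii) gives $\|P_EZ_i\|^2\ge\delta/4$ for $i>2t$. For $j\ne i$, the player knows $P_EZ_j$ and can use the spare measurement on its component orthogonal to $S_t^i$. This gives $|\langle Z_i,P_EZ_j\rangle|\le\sigma+\mu$. Since $M\sigma=o(\delta)$, Gershgorin's theorem proves (ii). □

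We now show that probing can replace solving, first approximately and then exactly.

**Lemma 3.5** Let $t\ge1$ and $\mathcal H'=\mathcal H|_{\mathcal V_t^\perp}$. Suppose that after round $t$ the scheme chooses $\mathcal W'\succeq0$ on $\mathcal V_t^\perp$. Outside a negligible event, for any $r\in\mathcal V_t^\perp$, a further $CL^4$ rounds produce $x$ with

$$\|(\mathcal H'+\mathcal W')x-r\|\le n^{-110}\|r\|.$$

**Proof** Let $w(s)$ count the eigenvalues of $\mathcal W'$ that exceed $s$. Let $\ell\in\{0,\dots,K\}$ be the smallest index with $w(2^\ell)\le2(\ell+1)\delta N$; the index $K$ has this property. Set $\lambda=2^\ell$. Define four spectral subspaces of $\mathcal V_t^\perp$:

$$H_-=\{\mathcal H'\le\lambda/4\},\quad E_-=\{\mathcal W'>\lambda/2\},\qquad H_+=\{\mathcal H'\ge4\lambda\},\quad E_+=\{\mathcal W'\le\lambda\}.$$

By the choice of $\ell$, for each sign either $H_\pm=\{0\}$ or

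$$\dim E_\pm\ge\dim H_\pm+2\delta N-O(KM). \tag{3.6}$$

Split $\mathcal V_t^\perp$ into the invariant subspaces $\mathcal Q=(\mathcal Z+\mathcal U_t)^\perp$ and $\mathcal P=\mathcal V_t^\perp\ominus\mathcal Q$. The projections onto $\mathcal V_t^\perp$ of the $Z_i$ with $i>2t$ span a subspace $\mathcal P_1$ of codimension at most one in $\mathcal P$. We claim that

$$\|P_{E_\pm}y\|\ge c\delta^{3/2}\|y\|\qquad\text{for }y\in H_\pm\cap(\mathcal P_1\oplus\mathcal Q). \tag{3.7}$$

Assume $H_\pm\ne\{0\}$ and write $y=y_1+y_2$ with $y_1\in\mathcal P_1$ and $y_2\in H_\pm\cap\mathcal Q$. Given all $Z_i$ and the history, $H_\pm\cap\mathcal Q$ is uniformly random in $\mathcal Q$. By (3.6), the dimension of $E_\pm\cap\mathcal Q$ exceeds its dimension by at least $\delta N$. Represent the random subspace as the range of a Gaussian matrix. Then (F1) gives

$$\|P_{E_\pm}y\|\ge\|P_{E_\pm\cap\mathcal Q}\,y_2\|\ge c\delta\|y_2\|.$$

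Lemma 3.4(ii) gives $\|P_{E_\pm}y\|\ge c\sqrt\delta\,\|y_1\|-\|y_2\|$. These two inequalities imply (3.7).

Put

$$\mathcal R=(\lambda-\mathcal H')(\lambda+\mathcal H')^{-1},\qquad \Sigma=(\lambda-\mathcal W')(\lambda+\mathcal W')^{-1}.$$

With $x=(\lambda+\mathcal W')^{-1}y$, the system becomes

$$(\mathcal I-\mathcal R\Sigma)y=2\lambda(\lambda+\mathcal H')^{-1}r. \tag{3.8}$$

Since $\|\mathcal R\|\le1-2^{-K}$ and $\|\Sigma\|\le1$, all singular values of this operator lie in $[2^{-K},2]$. We show that all but two are at least $c\delta^3$.

For a unit vector $e$, let $p=(e+\mathcal Re)/2$ and $q=(e-\mathcal Re)/2$, so that $q=\mathcal H'p/\lambda$. Let $\varepsilon=\|e-\Sigma\mathcal Re\|$. Then

$$\varepsilon\ge\langle e,e-\Sigma\mathcal Re\rangle=\langle p,(\mathcal I-\Sigma)p\rangle+\langle q,(\mathcal I+\Sigma)q\rangle+2\langle p,q\rangle.$$

All three terms are nonnegative. The last one shows that $p$ and $q$ lie within $C\sqrt\varepsilon$ of $H_-$ and $H_+$, respectively. The first two give $\|P_{E_-}p\|+\|P_{E_+}q\|\le C\sqrt\varepsilon$.

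Outside two linear constraints on $e$ there is no further restriction: on a subspace of codimension at most two, both $P_{H_-}p$ and $P_{H_+}q$ belong to $\mathcal P_1\oplus\mathcal Q$. On that subspace (3.7) yields

$$1\le\|p\|+\|q\|\le C\delta^{-3/2}\sqrt\varepsilon.$$

This proves the claim about singular values.

Apply conjugate gradients to the normal equations of (3.8). Each iteration costs two rounds. To bound the residual, take a polynomial equal to one at zero that vanishes at the at most two exceptional squared singular values. It is at most $n^C$ on $[0,4]$. Multiply it by a normalized Chebyshev polynomial for $[c\delta^6,4]$. Degree $C\delta^{-3}L\le CL^4$ then gives relative residual $n^{-130}$. Returning to $x$ multiplies the relative residual by at most $2^K\le n^{20}$. □

**Lemma 3.6** Suppose Algorithm 2.1 makes at most $T\le\min\{\kappa,\sqrt n\}/L^9$ calls to the problem (2.3). There is a probing scheme, using at most $M-2$ rounds, whose output $X$ has the following property. The law of $((Z_i),\mathcal H,X)$ is within total variation distance $n^{-2}$ of its law under Algorithm 2.1.

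**Proof** The scheme begins with one arbitrary round. It keeps a record of $\mathcal G$ on $\mathcal V=\mathcal V_t$. It extends the record at the end of each call by sampling from the conditional Gaussian law. A product with $\mathcal B$ is simulated exactly in one round.

For a solve, all blocks of $\mathcal B+\mathcal W$ involving $\mathcal V$ are known. Eliminating the $\mathcal V$-component leaves a system on $\mathcal V^\perp$:

$$(\mathcal K+\eta\mathcal G')x=r,\qquad \mathcal K=\mathcal H'+\mathcal W'. \tag{3.9}$$

Here $r$ and $\mathcal W'$ are known, and $\mathcal G'$ is GOE on $\mathcal V^\perp$ given the record. The full answer is a known function of $x$. The Schur complement $\mathcal W'$ is positive semidefinite whenever the recorded blocks of $\eta\mathcal G$ have norm at most one. Then $\mathcal K\succeq\mathcal I$. The case $r=0$ is trivial, so assume $r\neq0$.

*The law of the exact answer.* Let $\bar x=\mathcal K^{-1}r$ and $u=r-\mathcal Kx$. Let $\nu_y$ be the density of $\eta\mathcal G'y$, a centered Gaussian with covariance $\eta^2(\|y\|^2\mathcal I+y\otimes y)$. Almost surely, $u$ is the unique zero of the affine map

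$$u\mapsto\eta\mathcal G'x(u)-u,\qquad x(u)=\bar x-\mathcal K^{-1}u.$$

By the Kac–Rice formula [19], the law of $(u,\mathcal G')$ is described as follows. Weight $du$ by $\nu_{x(u)}(u)$, condition $\mathcal G'$ on $\eta\mathcal G'x(u)=u$, and multiply by $|\det(\mathcal I+\eta\mathcal G'\mathcal K^{-1})|$.

When $\|\mathcal G'\|\le N$, we have $\|u\|\le2\eta N\|\bar x\|$. The determinant and the ratio $\nu_{x(u)}(u)/\nu_{\bar x}(u)$ are then both $1+O(\eta N^3)$. So, up to total variation $O(n^{-4})$, the vector $u$ has density $\nu_{\bar x}$, and $\mathcal G'$ given $u$ is GOE conditioned on $\eta\mathcal G'x=u$.

*Sampling this law.* Put $x_0=(\mathcal I+\mathcal W')^{-1}r$. Then $\|x_0\|\le2^K\|\bar x\|$ and

$$\|r-\mathcal Kx_0\|=\|(\mathcal I-\mathcal H')x_0\|\le n^{40}\|\bar x\|.$$

Applying Lemma 3.5 to this residual gives $\tilde x$ with $\|\mathcal K\tilde x-r\|\le n^{-70}\|\bar x\|$. Draw $\tilde u$ with density $\nu_{\tilde x}$. A second application gives $\hat x$ with

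$$\|\mathcal K\hat x-(r-\tilde u)\|\le2n^{-70}\|\bar x\|,$$

except on the negligible event $\|\tilde u\|>\|\bar x\|$. With a fresh standard Gaussian vector $g$, return

$$x=\hat x+n^{-40}\|\tilde x\|(\mathcal I+\mathcal W')^{-1}g.$$

The operator $\mathcal K(\mathcal I+\mathcal W')^{-1}$ and its inverse have norm at most $2^K\le n^{20}$. Hence the last term adds to $u$ a Gaussian vector whose standard deviations lie between $n^{-60}\|\tilde x\|$ and $n^{-20}\|\tilde x\|$.

The lower bound shows that removing the solver error changes the law of $u$ by $O(n^{-10})$ in total variation. The upper bound shows that the remaining Gaussian law is within $O(n^{-10})$ of $\nu_{\bar x}$.

One more round gives $\mathcal H'x$, and thus $u$. The scheme records $\eta\mathcal G'x=u$ and extends the record to the new $\mathcal V$.

*Accumulating the errors.* Modify the scheme in two ways, for the analysis only. If the solver misses its accuracy, substitute the exact solution. If the recorded blocks of $\eta\mathcal G$ have norm above one, draw the rest of $\mathcal G$ and answer exactly from then on.

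Fix $(Z_i)$, $\mathcal H$ and the algorithm's random bits. Let process $k$ simulate the first $k$ calls, draw the rest of $\mathcal G$ given the record, and answer later calls exactly. Process $0$ is the real one. By the estimates above, consecutive processes produce laws for the answers and $\mathcal G$ within $O(n^{-4})$ of each other.

The first modification is needed only on negligible events, by Lemma 3.5. The second is needed only if $\|\mathcal G\|>N$. So the total error is at most $n^{-2}$. The number of rounds is at most $1+CL^4T\le M-2$. □

**Theorem 3.1** Let $n$ be sufficiently large and $\log^9n\le\kappa\le n^{10}$. There is a distribution on problems satisfying Assumption 1 with the following property. Every instance of Algorithm 2.1 that makes at most $\min\{\kappa,\sqrt n\}/\log^9n$ calls returns, with probability at least $1-1/n$, a point $X$ with

$$f(X)>\min_\Omega f+1\qquad\text{and}\qquad\|F(X)\|>\max\Big\{2,\frac\kappa{\sqrt n}\Big\}\min_\Omega\|F\|. \tag{3.18}$$

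**Proof** Use the problem (2.3), conditioned on $\|\mathcal G\|\le N$. Run the scheme of Lemma 3.6, and use one more round to place its output $X$ in $\mathcal U_t$, where $t\le M-1$.

By Lemma 3.1(i), $\|\hat Z_i-Z_i\|\le\sigma$. Lemma 3.4(i) then gives

$$|\langle X,\beta_M\rangle|\le2\sqrt2\,\sigma\|X\|\le3\sigma\|X\|.$$

By Lemma 3.6, the output of Algorithm 2.1 satisfies the same inequality with probability $1-O(n^{-2})$. Lemma 3.1 now yields

$$\|F(X)\|^2\ge\frac{\kappa^2}{128M},\qquad\min_\Omega\|F\|^2\le3M.$$

Since $\kappa/M\ge L^4\max\{1,\kappa/\sqrt n\}$, both inequalities of the theorem follow. □

The matching upper bound is classical. We recall it to confirm that it holds in the same model.

**Theorem 3.2** Under Assumption 1, for $0<\varepsilon\le1$, a deterministic instance of Algorithm 2.1 finds $X\in\Omega$ with $f(X)\le\min_\Omega f+\varepsilon$ in $O(\min\{\kappa,\sqrt n\}\log(n/\varepsilon))$ calls. Consequently, for $\varepsilon=1$, the deterministic complexity and the randomized complexity with success probability $1/2$ both equal $\min\{\kappa,\sqrt n\}$ up to powers of $\log n$.

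**Proof** The accelerated projected gradient method uses $O(\kappa\log(n/\varepsilon))$ products [13].

For the other bound, use the barrier $b(X)=-\log\det X-\log\det(I-X)$, which has parameter $2n$. A Newton step for $sf+b$ costs one product and one solve, with $\mathcal W=b''(X)/s$. The Newton decrement at $X=I/2$ is at most $1/9$ for $s=n^{-22}$.

By self-concordance [5], multiplying $s$ by $1+1/(10\sqrt{2n})$ leaves the decrement below $1/4$, and one Newton step restores the bound $1/9$. The objective error is $O(n/s)$. Hence $O(\sqrt n\log(n/\varepsilon))$ steps suffice. The last assertion follows from Theorem 3.1. □

Finally we return to the simple bounds of [1–4]. Following the factorization idea of Fletcher [20], let $x=(y,R)\in\mathbf R^N$, where $y\in\mathbf R^n$ and $R$ is unit lower triangular. Put

$$\phi(x)=R\operatorname{diag}(y)R^T,\qquad G(x)=F(\phi(x)).$$

Then $G(x)=0$, $y\ge0$, is a square cubic system with $n$ simple bounds.

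**Corollary 3.1** Let $n$ be sufficiently large and $\kappa=n$. Consider a randomized method that knows $\phi$ and $\bar X$ and accesses $G$, at points with $y>0$, only through:

- values and gradients of $\|G\|^2$;
- products with $G'^TG'$;
- solves with $G'^TG'+W$, for arbitrary $W\succeq0$.

Suppose it makes at most $\sqrt n/\log^9n$ such operations. On the distribution of Theorem 3.1, with probability at least $1-1/n$, its feasible output has $\|G(x)\|>\sqrt n\,\inf_{y\ge0}\|G\|$.

**Proof** The map $\phi$ sends $\{y\ge0\}$ onto the positive semidefinite cone. Its derivative $J$ is invertible when $y>0$. We have $G'^TG'=J^T\mathcal BJ$ and

$$(G'^TG'+W)^{-1}=J^{-1}(\mathcal B+J^{-T}WJ^{-1})^{-1}J^{-T}.$$

So each operation costs one call. Apply Theorem 3.1 to the output $\phi(x)\succeq0$. □

The corollary applies to every method built from the systems (1.2) in this way, with the Coleman–Li scaling, the minimum-scaling or any other. For linear equations on an ordinary box, our argument does not give the square-root bound. The analogue of a rank-one matrix there is a sparse vector, which a single coordinate query can detect, so the bound of Lemma 3.3 is not available.

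## References

[1] SUN D M, ZHU D T. An affine-scaling trust-region method with interior backtracking technique for bound-constrained nonlinear equations[J]. Journal of Shanghai Normal University (Natural Sciences), 2007, (6): 1–7.

[2] BELLAVIA S, MACCONI M, MORINI B. An affine scaling trust-region approach to bound-constrained nonlinear systems[J]. Applied Numerical Mathematics, 2003, 44: 257–280.

[3] COLEMAN T F, LI Y. An interior trust region approach for nonlinear minimization subject to bounds[J]. SIAM J Optimization, 1996, 6: 418–445.

[4] KANZOW C, KLUG A. An interior-point affine-scaling trust-region method for semismooth equations with box constraints[J]. Computational Optimization and Applications, 2007, 37: 329–353.

[5] NESTEROV Y, NEMIROVSKII A. Interior-Point Polynomial Algorithms in Convex Programming[M]. SIAM, 1994.

[6] TODD M J, YE Y. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms[J]. Annals of Operations Research, 1996, 62: 233–252.

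[7] DEZA A, NEMATOLLAHI E, TERLAKY T. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds[J]. Mathematical Programming, 2008, 113: 1–14.

[8] SIMCHOWITZ M. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

[9] SHAMIR O. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[10] CARMON Y, JAMBULAPATI A, JIANG Q, et al. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[11] LEE Y T, SIDFORD A. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[12] ADIL D, JIANG S, KYNG R. Acceleration meets inverse maintenance: faster $\ell_\infty$-regression. arXiv:2409.20030, 2024.

[13] NESTEROV Y. Introductory Lectures on Convex Optimization[M]. Kluwer, 2004.

[14] WOODWORTH B, SREBRO N. Tight complexity bounds for optimizing composite objectives[C]. Advances in Neural Information Processing Systems 29, 2016.

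[15] BAIK J, BEN AROUS G, PÉCHÉ S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices[J]. Annals of Probability, 2005, 33: 1643–1697.

[16] LIONS P L, MERCIER B. Splitting algorithms for the sum of two nonlinear operators[J]. SIAM J Numer Anal, 1979, 16: 964–979.

[17] DAVIDSON K R, SZAREK S J. Local operator theory, random matrices and Banach spaces[M]//Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, 2001: 317–366.

[18] BAKRY D, GENTIL I, LEDOUX M. Analysis and Geometry of Markov Diffusion Operators[M]. Springer, 2014.

[19] AZAÏS J M, WSCHEBOR M. Level Sets and Extrema of Random Processes and Fields[M]. Wiley, 2009.

[20] FLETCHER R. Semi-definite matrix constraints in optimization[J]. SIAM J Control and Optimization, 1985, 23: 493–513.
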